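# Limit Sets of SGD with Scaled-Down Polyak Stepsizes: A Dimension Bound and Sharp Condition-Number Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Orvieto, Lacoste-Julien and Loizou (2022) showed that, without interpolation, dividing the stochastic Polyak stepsize (SPS) by a growing factor need not lead SGD to the minimizer. For one-dimensional quadratics they proved convergence to a biased point, and they left the non-quadratic case open. We determine how far this picture extends. We consider finite sums of $C^2$ strongly convex losses, each with known minimum value and condition number at most $\kappa$, and a factor growing like $k^\alpha$ with $0<\alpha\le1$. We prove that the iterates almost surely accumulate on an attractor of Hausdorff dimension at most $\kappa-1$, or at most $(\sqrt\kappa-\sqrt2)^2$ if the losses are quadratic. Neither bound depends on the number of variables or datapoints. Both are sharp at every integer $m\ge1$: attractors of dimension at least $m$ are impossible below, and occur above, $\kappa=m+1$ and $\kappa=(\sqrt m+\sqrt2)^2$ respectively. Moreover, the iterates converge to a single deterministic point when $\kappa<2$ (for quadratics, $\kappa<3+2\sqrt2$), and they approach the zeros of the expected update when $\kappa<3$ (for quadratics, $\kappa<8$). None of these four constants can be increased.

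## 1 Introduction

This paper concerns the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big],\tag{1}$$

with smooth, strongly convex components. We write $x^*$ for the minimizer of $f$, and $x_i^*$, $f_i^*$ for the minimizer and minimum value of $f_i$. Stochastic gradient descent (SGD) draws independent uniform indices $i_k$ and sets $x^{k+1}=x^k-\gamma_k\nabla f_{i_k}(x^k)$.

The stochastic Polyak stepsize of Loizou et al. [2] computes $\gamma_k$ from the sampled loss and needs no curvature constants. It reaches $x^*$ under interpolation, that is, when all components share a minimizer. Otherwise it is only guaranteed to reach a neighborhood of $x^*$.

For ordinary SGD such a neighborhood is removed by scaling the stepsize down. Orvieto et al. [1] found that this remedy fails for SPS, because the stepsize is correlated with the gradient it multiplies. That finding motivated their method DecSPS. They describe the failure as convergence to a biased solution, prove this for one-dimensional quadratics, and single out the non-quadratic case as a difficult question.

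We show that "a biased solution" is guaranteed only up to an explicit condition number. Beyond it, each further unit of condition number allows one more dimension in the long-run behavior.

### 1.1 Background and Technical Preliminaries

The stepsize we study is the one from [1, §4]:

$$\gamma_k=\min\Big\{\frac{f_{i_k}(x^k)-f_{i_k}^*}{c_k\|\nabla f_{i_k}(x^k)\|^2},\ \gamma_b\Big\},\qquad c_k=c_0(k+1)^\alpha.\tag{2}$$

Here $c_0,\gamma_b>0$ and $\alpha\in(0,1]$. The point $x^0$ is deterministic, and the iterate does not move if the sampled gradient is zero.

**Loss classes.** For $\kappa\ge1$, let $\mathcal F_\kappa$ be the class of $C^2$ functions $g$ with $\mu I\preceq\nabla^2g\preceq\kappa\mu I$ for some $\mu>0$. The constant $\mu$ may depend on $g$, and we call it $\mu_i$ for $f_i$. Let $\mathcal Q_\kappa$ consist of the quadratics in $\mathcal F_\kappa$.

**The expected update.** Define

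$$\eta_i(x)=\frac{f_i(x)-f_i^*}{\|\nabla f_i(x)\|^2},\qquad P_i=\eta_i\nabla f_i,\qquad P=\frac1n\sum_iP_i,$$

with $P_i(x_i^*)=0$. The standard bounds $\frac1{2\kappa\mu_i}\le\eta_i\le\frac1{2\mu_i}$ show that the cap $\gamma_b$ is inactive after a deterministic time. From then on,

$$x^{k+1}=x^k-a_kP_{i_k}(x^k),\qquad a_k=1/c_k.\tag{3}$$

Let $\Phi_t$ be the flow of $\dot x=-P(x)$. We use three sets:

- $Z=\{P=0\}$, the set of equilibria.
- $\mathcal A$, the global attractor, which is the union of all bounded complete orbits. It is compact (§B).
- $\Omega$, the random set of accumulation points of $(x^k)$.

### 1.2 Main Contributions

The analysis in [1] raises two questions.

**Question (1):** For which losses does (2) converge to a biased point?

**Question (2):** When it does not, how large can the set on which it accumulates be?

We answer both in terms of $\kappa$. Table 1 collects the thresholds.

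- In §3 we prove a matrix inequality for the Jacobian of $P_i$. We also give two planar quadratics for which $Z=\{x^*\}$, yet the iterates almost surely stay away from $x^*$.
- In §4 we bound the dimension of $\mathcal A$, independently of $d$ and $n$. We also prove convergence to a point below a first threshold, and to $Z$ below a second.
- In §5 we construct instances showing that every threshold is sharp.

| Property guaranteed below the threshold | $\mathcal F_\kappa$ | $\mathcal Q_\kappa$ | Guarantee | Failure above it |
|---|---|---|---|---|
| Convergence to one deterministic point | $2$ | $3+2\sqrt2$ | Thm. 1(i) | Thm. 2(a) |
| $\Omega\subseteq Z$ | $3$ | $8$ | Thm. 1(ii) | Thm. 2(b) |
| $\dim_H\mathcal A<m$ | $m+1$ | $(\sqrt m+\sqrt2)^2$ | Thm. 1 | Thm. 2(c) |

*Table 1: Thresholds on $\kappa$ for SGD with stepsize (2), in the worst case over $d$ and $n$. Guarantees on the iterates hold almost surely.*

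## 2 Background on the Bias of SPS

Our starting point is the following result.

**Proposition 1** ([1, App. D.1]). *Let $d=1$, let every $f_i$ be a strongly convex quadratic, and use (2) with $c_k=(k+1)/2$ and no cap. Then $\mathbb E|x^k-\tilde x|^2=O(1/k)$, where $\tilde x=\frac1n\sum_ix_i^*$.*

In that setting $P_i(x)=(x-x_i^*)/2$, so the expected update is affine. For anisotropic quadratics and for non-quadratic losses it is nonlinear, and knowing its zeros no longer settles what the iterates do.

**Related work on Polyak stepsizes.** Much of the subsequent work changes the stepsize so as to remove the bias. Examples are DecSPS [1], whose iterates are studied further in [5], and AdaSPS [4]. Orabona and D'Orazio [3] prove negative results for Polyak steps with a constant multiplier. The map $x\mapsto x-P_i(x)$ is a subgradient projector, whose monotonicity and nonexpansiveness are studied in [6]. Appendix A gives a closer comparison and credits the tools we use.

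## 3 The Jacobian of the Polyak Step

To treat both classes together, set

$$\Delta=\kappa-1,\quad\kappa_m=m+1\qquad\text{for }\mathcal F_\kappa,$$

$$\Delta=(\sqrt\kappa-\sqrt2)^2,\quad\kappa_m=(\sqrt m+\sqrt2)^2\qquad\text{for }\mathcal Q_\kappa.$$

For integers $m\ge1$, we have $\Delta<m$ exactly when $\kappa<\kappa_m$. Write $\operatorname{Sym}A=(A+A^\top)/2$.

**Lemma 1.** *Let $f_i$ belong to either class and let $x\ne x_i^*$. Put $u=\nabla f_i(x)/\|\nabla f_i(x)\|$, $H=\nabla^2f_i(x)$ and $\eta=\eta_i(x)$. Then*

$$DP_i(x)=uu^\top+\eta(I-2uu^\top)H,\tag{4}$$

$$\operatorname{Sym}DP_i(x)\succeq\beta\,(I-\Delta\,uu^\top),\qquad\beta=\eta\mu_i\in\Big[\frac1{2\kappa},\frac12\Big].\tag{5}$$

Thus the flow of a single component can expand only along its gradient. It contracts all orthogonal directions at rate at least $\beta$. The dependence of the stepsize on $x$ enters through the reflection in (4).

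**Counterexample.** The expansion can defeat convergence even when there is no bias. In the plane, let

$$f_{1,2}(x)=\tfrac12(x_1\mp8)^2+8(x_2\mp1)^2,\qquad x^*=0.\tag{6}$$

**Proposition 2.** *For (6), $Z=\{x^*\}$. There is $r>0$ such that, for every $x^0$ and all parameters in (2), almost surely $\liminf_k\|x^k-x^*\|\ge r$ and $\Omega$ contains a nonconstant periodic orbit of $\Phi$.*

Both statements are proved in §C.

## 4 The Condition Number Bounds the Dimension

**Theorem 1.** *Let $d$ and $n$ be arbitrary, and let all $f_i$ lie in $\mathcal F_\kappa$, or all in $\mathcal Q_\kappa$, with the corresponding $\Delta$ and $\kappa_m$. Under (2), almost surely $\Omega\subseteq\mathcal A$, and*

$$\dim_H\mathcal A\le\Delta.$$

*In addition:*

*(i) If $\kappa<\kappa_1$, then $P$ has a unique zero $\tilde x$, and $x^k\to\tilde x$ almost surely. If $\alpha<1$ or $c_0<(1-\Delta)/\kappa$, then $\mathbb E\|x^k-\tilde x\|^2=O(k^{-\alpha})$.*

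*(ii) If $\kappa<\kappa_2$, then $\Omega\subseteq Z$ almost surely.*

The proof is in §D. It rests on the fact that (5) makes the flow contract $s$-dimensional volumes for every $s>\Delta$, in any ambient dimension. Proposition 1 is the case $d=1$ of part (i) for $\mathcal F_1$.

**Remark 1 (Minibatches).** Both classes are closed under averaging. Treating each batch as a component, Theorem 1 holds for every batch size, provided the exact batch minima are used.

## 5 Sharpness of the Thresholds

In the next two theorems the instances do not depend on $x^0$ or on the parameters in (2). The conclusions hold for all choices of these, except where $\alpha$ is restricted.

**Theorem 2.** *For each of the two classes, the following hold.*

*(a) If $\kappa>\kappa_1$, then for every $N$ there is an instance with $N$ distinct points, each of which is the limit of $(x^k)$ with positive probability.*

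*(b) If $\kappa>\kappa_2$, there is an instance for which $\Omega$ is a nonconstant periodic orbit of $\Phi$ with positive probability.*

*(c) If $\kappa>\kappa_m$, there is an instance with $\dim_H\mathcal A\ge m$.*

*Above the threshold $\kappa_m$, the instances have $d=m$ and $n=2m^2$ for $\mathcal F_\kappa$, and $d=m+1$ for $\mathcal Q_\kappa$.*

For non-quadratic losses, the iterates themselves attain the dimension.

**Theorem 3.** *For $\mathcal F_\kappa$, the instance in Theorem 2(b) can be chosen so that $\Omega$ is almost surely a circle. The instance in Theorem 2(c) can be chosen so that, whenever $\alpha\le1/2$, $\Omega$ is almost surely a closed $m$-dimensional ball.*

The proofs are in §E and §F. Above $\kappa_m$, components with different gradient directions can cancel each other's contraction on an $m$-dimensional region. The remaining freedom lets us choose the slow motion in that region.

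**Remark 2 (Consequence for DecSPS).** All these instances satisfy the assumptions of the strongly convex guarantee for DecSPS [1, §5.2]. On them, the running minimum in DecSPS does more than relocate a limit point: without it there need not be one.

## 6 Conclusions and Future Work

The description of scaled-down SPS as converging to one biased point extends to $\kappa<2$, or to $\kappa<3+2\sqrt2$ for quadratics, and fails for larger constants. For general $\kappa$, the largest possible attractor dimension lies between $\lceil\Delta\rceil-1$ and $\Delta$.

We do not determine this dimension within that interval, nor the behavior exactly at the thresholds. For quadratics, Theorem 2(c) concerns $\mathcal A$ and not $\Omega$. The examples near the thresholds are asymptotic, since their slow motion takes place far from the component minimizers. Averaged iterates, and stepsizes that use lower bounds in place of $f_i^*$, are not covered.

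---

# Supplementary Material

Section A compares with earlier work, and §B collects the probabilistic tools. Section C proves the results of §3, and §D proves Theorem 1. Sections E and F prove Theorems 2 and 3, for $\mathcal F_\kappa$ and $\mathcal Q_\kappa$ respectively.

## A Comparison with closely related work

**Negative results for Polyak steps.** The cycles in [3] occur in the deterministic iteration, with a constant multiplier and an underestimated optimal value. In our setting the optimal values are exact and the multiplier vanishes, so the cycles belong to the limiting differential equation. Lemma 1 is a computation in the spirit of [6], which concerns a single projector. We are not aware of earlier bounds on the dimension of the SPS attractor.

**Borrowed tools.**

- The covering argument of §D.1 is that of Douady and Oesterlé [8]. We repeat it because $P$ need not be differentiable at the points $x_i^*$.
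- The principle that area contraction forces convergence to equilibria is due to Smith [9] and Li and Muldowney [10]. Section D.2 proves the form needed for a stochastic recursion, and we claim no novelty for that general step.
- Lemma 4 follows Pemantle's two-stage argument [11].
- Planting a chosen vector field inside a restricted class of systems is an idea used by Smale [12]. The point of §E and §F is to do so at the smallest possible condition number.

## B Technical Preliminaries

Let $S=\{x_1^*,\dots,x_n^*\}$. By (4), $\|DP_i\|\le\Lambda:=1+\kappa/2$ away from $x_i^*$. Since $P_i$ is continuous, $P$ is $\Lambda$-Lipschitz, and it is $C^1$ off $S$. Strong convexity gives

$$\langle P_i(x),x\rangle\ge\eta_i(x)\big(\tfrac{\mu_i}2\|x\|^2-(f_i(0)-f_i^*)\big).$$

So $\langle P(x),x\rangle>0$ outside a ball, and $\mathcal A$ is nonempty and compact with $\Phi_t\mathcal A=\mathcal A$.

Call a point *attainable* if, for each of its neighborhoods and each $k_1$, the iterates visit that neighborhood after time $k_1$ with positive probability.

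**Lemma 2.** *The iterates lie in a deterministic bounded set. If only $f_i$ is sampled from some time on, then $x^k\to x_i^*$. In particular, each $x_i^*$ is attainable.*

*Proof.* We use the one-step estimate behind [1, Prop. 1]. Let $i=i_k$, and let $k$ be large enough that (3) holds and $c_k\ge1/2$. Then $\mu_i\gamma_k\le1$ and $\gamma_k\|\nabla f_i(x^k)\|^2\le2(f_i(x^k)-f_i^*)$. By strong convexity, for every $z$,

$$\|x^{k+1}-z\|^2\le(1-\mu_i\gamma_k)\|x^k-z\|^2+2\gamma_k(f_i(z)-f_i^*).$$

Taking $z=0$ gives $\|x^{k+1}\|^2\le\max\{\|x^k\|^2,\,2(f_i(0)-f_i^*)/\mu_i\}$. The earlier steps have finitely many outcomes, so the iterates are bounded. For the second claim, take $z=x_i^*$ and use $\sum_k\gamma_k=\infty$. ∎

Hence (3) is a Robbins–Monro recursion with a Lipschitz mean field, bounded iterates, bounded noise and polynomially decaying steps. The following results apply to such recursions. An *attractor* is a compact invariant set that uniformly attracts one of its neighborhoods.

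**Lemma 3** ([7, Props. 4.1, 4.4, 5.3, 6.4, Cor. 5.4, Thms. 5.7, 7.3]).

*(a) Almost surely, $\Omega$ is nonempty, compact, connected and invariant under $\Phi$. If it meets the basin of an attractor, it lies in that attractor.*

*(b) Let $Y$ be compact and invariant. Let $U$ be continuous, constant along orbits in $Y$, and strictly decreasing along all other orbits. If $U(Y)$ has empty interior, then $\Omega\subseteq Y$ almost surely.*

*(c) If the basin of an attractor contains an attainable point, then $\Omega$ lies in that attractor with positive probability.*

**Lemma 4.** *Suppose that, for some inner product and its norm, there is a ball $\mathcal N$ around $0$ on which $\langle P(x),x\rangle\le0$ and $\frac1n\sum_i\|P_i(x)\|^2\ge\sigma^2>0$. Then $\Pr(x^k\to0)=0$.*

*Proof.* Let $C$ bound every $\|P_i\|$ along all trajectories, and let a subscript $k$ denote conditioning on the past up to $x^k$. Fix a large $k_1$. It suffices to show that the event

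$$E=\{x^j\in\mathcal N\text{ for all }j\ge k_1,\text{ and }x^j\to0\}$$

is null. While $x^j\in\mathcal N$,

$$\mathbb E_j\|x^{j+1}\|^2\ge\|x^j\|^2+\sigma^2a_j^2.\tag{7}$$

If $\sum a_j^2=\infty$, optional stopping and boundedness show that the iterates leave $\mathcal N$ almost surely.

Otherwise, put $v=\sum_{j\ge k}a_j^2$ and $\lambda^2=\sigma^2v/8$. Take $k\ge k_1$ so large that $Ca_k\le\lambda$ and $\mathcal N$ contains the ball of radius $\lambda$. Let $\tau$ be the first time $j\ge k$ with $\|x^j\|\ge\lambda$. If $\tau>k$, the stopped iterates have norm at most $2\lambda$. So (7) gives $4\lambda^2\ge\sigma^2v\Pr_k(\tau=\infty)$, and hence $\Pr_k(\tau<\infty)\ge1/2$.

Let $\theta_j=x^j/\|x^j\|$, with $\theta_j=0$ if $x^j=0$. While $x^j\in\mathcal N$,

$$\|x^{j+1}\|\ge\langle x^{j+1},\theta_j\rangle\ge\|x^j\|+a_j\langle P(x^j)-P_{i_j}(x^j),\theta_j\rangle.$$

The last terms are martingale differences. Their sum $M$ over $j\ge\tau$ has conditional mean zero and variance at most $C^2v$. On $E\cap\{\tau<\infty\}$ we have $M\le-\lambda$. By Cantelli's inequality, this has conditional probability at most $8C^2/(8C^2+\sigma^2)$. Thus $\Pr_k(E)$ is bounded away from $1$ for all large $k$, and Lévy's zero–one law gives $\Pr(E)=0$. ∎

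## C Proofs for Section 3

### C.1 Proof of Lemma 1

Differentiation gives

$$\nabla\eta_i=(u-2\eta Hu)/\|\nabla f_i\|,\tag{8}$$

and (4) follows from $DP_i=\eta H+\nabla f_i\,\nabla\eta_i^\top$. Multiplying $f_i$ by a positive constant leaves $P_i$ unchanged, so assume $\mu_i=1$. With $h=u^\top Hu$ and $\Pi=I-uu^\top$,

$$\operatorname{Sym}DP_i=(1-\eta h)uu^\top+\eta\,\Pi H\Pi\ \succeq\ \eta\Big(I-\big(h+1-\tfrac1\eta\big)uu^\top\Big).\tag{9}$$

In $\mathcal F_\kappa$ we have $h\le\kappa$ and $1/\eta\ge2$, so $h+1-1/\eta\le\kappa-1$.

In $\mathcal Q_\kappa$ we have $\eta=\frac12u^\top H^{-1}u$. As in the proof of Kantorovich's inequality, $(H-I)(\kappa I-H)\succeq0$ gives $\kappa H^{-1}\preceq(1+\kappa)I-H$. With $w=1+\kappa-h>0$, this yields $1/\eta\ge2\kappa/w$. Therefore

$$h+1-\frac1\eta\le\kappa+2-w-\frac{2\kappa}w\le\kappa+2-2\sqrt{2\kappa}=(\sqrt\kappa-\sqrt2)^2.\qquad∎$$

### C.2 Proof of Proposition 2

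For positive definite $H$, the Polyak step of $\frac12z^\top Hz$ is

$$q_H(z)=\frac{z^\top Hz}{2z^\top H^2z}\,Hz,\qquad q_H(0)=0.$$

This map is odd and homogeneous of degree one. It is injective, because the direction of $q_H(z)$ determines the direction of $z$. For (6), take $H=\operatorname{diag}(1,16)$ and $a=(8,1)$. Then $2P(x)=q_H(a+x)-q_H(a-x)$, which vanishes only at $x=0$.

At $z=a$ we have $u=(1,2)/\sqrt5$ and $\eta=1/8$. In the basis $u,\ (-2,1)/\sqrt5$, formula (4) gives

$$H=\begin{pmatrix}13&6\\6&4\end{pmatrix},\qquad DP(0)=Dq_H(a)=\frac18\begin{pmatrix}-5&-6\\6&4\end{pmatrix}.$$

The last matrix has trace $-1/8$ and determinant $1/4$, so its eigenvalues have negative real part. Lyapunov's equation provides an inner product for which $\langle P(x),x\rangle<0$ for small $x\ne0$. Since $P_i(0)\neq0$, Lemma 4 shows that $\Omega\ne\{0\}$ almost surely.

Consider the region outside a small ellipse of that inner product and inside a large disc. The flow crosses both boundaries strictly into this region, and every nonzero orbit eventually enters it. It therefore contains an attractor with basin $\mathbb R^2\setminus\{0\}$. By Lemma 3(a), $\Omega$ lies in this attractor, which gives $r$. Finally, $\Omega$ is compact, invariant and free of equilibria. By the Poincaré–Bendixson theorem it contains a periodic orbit. ∎

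## D Proof of Theorem 1

Lemma 3(a) gives $\Omega\subseteq\mathcal A$. For $0<s\le d$, put $j=\lceil s\rceil-1$ and define

$$\lambda_{[s]}(A)=\lambda_1+\dots+\lambda_j+(s-j)\lambda_{j+1},$$

where $\lambda_1\le\dots\le\lambda_d$ are the eigenvalues of $\operatorname{Sym}A$. This equals the minimum of $\operatorname{tr}(EA)$ over symmetric $E$ with $0\preceq E\preceq I$ and $\operatorname{tr}E=s$. In particular, it is concave in $A$. Since $u^\top Eu\le1$, inequality (5) gives

$$\lambda_{[s]}(DP(x))\ge\nu_s:=\frac{s-\Delta}{2\kappa}\qquad(x\notin S,\ \Delta<s\le d).\tag{10}$$

**Part (i).** Take $s=1$ and integrate along segments to get $\langle P(x)-P(y),x-y\rangle\ge\nu_1\|x-y\|^2$. The flow is then a strict contraction, so $\mathcal A=Z=\{\tilde x\}$ and $x^k\to\tilde x$ almost surely. For large $k$,

$$\mathbb E\|x^{k+1}-\tilde x\|^2\le(1-2\nu_1a_k)\,\mathbb E\|x^k-\tilde x\|^2+Ca_k^2.$$

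By Chung's lemma [13], such a sequence is $O(k^{-\alpha})$ if $\alpha<1$, or if $\alpha=1$ and $2\nu_1>c_0$.

### D.1 The dimension bound

By part (i) we may assume $\Delta\ge1$, and we may also assume $\Delta<d$. Fix $s\in(\Delta,d]$, so that $s>1$. We show that the Hausdorff measure $\mathcal H^s(\mathcal A)$ is zero.

**Linearization.** Suppose that the orbit of $x$ avoids $S$ during $[0,T]$. Let $Y=D\Phi_T(x)$ have singular values $\sigma_1\ge\dots\ge\sigma_d$. Then $\sigma_d\ge e^{-\Lambda T}$. Liouville's inequality bounds $\sigma_1\cdots\sigma_l$ by $\exp(-\int_0^T\lambda_{[l]}(DP(\Phi_tx))\,dt)$. Interpolating between $l=j$ and $l=j+1$ and using (10),

$$\sigma_{j+1}^s\le\sigma_1\cdots\sigma_j\,\sigma_{j+1}^{s-j}\le e^{-\nu_sT}.\tag{11}$$

We fix a large $T$ below. Call a ball $B(x,r)$ with $x\in\mathcal A$ *good* if the orbit of $x$ stays at distance at least $Mr$ from $S$ during $[0,T]$.

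The Hessians are uniformly continuous on bounded sets. By (8) and $\|\nabla f_i(z)\|\ge\mu_i\|z-x_i^*\|$, the derivatives of $u$ and $\eta_i$ at $z$ are $O(1/\|z-x_i^*\|)$. Also, $\|\Phi_ty-\Phi_tx\|\le e^{\Lambda T}r$ for $y\in B(x,r)$ and $t\in[0,T]$.

Hence, by (4), we can make $\|DP(\Phi_ty)-DP(\Phi_tx)\|$ uniformly as small as we like on good balls, by taking $M$ large and $r\le r_0$ small. By Grönwall's inequality, we can choose $M$ and $r_0$, depending on $T$, so that $\|D\Phi_T(y)-Y\|\le e^{-\Lambda T}$ on every good ball of radius $r\le r_0$. Then

$$\Phi_T(B(x,r))\subseteq\Phi_T(x)+Y\,B(0,2r).$$

**Good balls.** The ellipsoid on the right is covered by at most $C_d\,\sigma_1\cdots\sigma_j/\sigma_{j+1}^j$ balls of radius $r\sigma_{j+1}$, where $C_d$ depends only on $d$. Discard those that miss $\mathcal A$, and recenter the others in $\mathcal A$ by doubling their radii. By (11), we can fix $T$ so that the new radii are at most $r/2$ and their $s$-th powers sum to at most $r^s/2$.

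**Other balls.** Let $\mathcal C=\bigcup_{0\le t\le T}\Phi_t(S)$, a finite union of curves of finite length. If a ball centered in $\mathcal A$ has radius at most $\delta$ and is not good, its image under $\Phi_T$ lies within distance $O(\delta)$ of $\mathcal C$. The part of $\mathcal A$ in that neighborhood is covered by $O(1/\delta)$ balls of radius $\delta/2$ centered in $\mathcal A$.

**Conclusion.** Let $h(\delta)<\infty$ be the infimum of $\sum r^s$ over finite covers of $\mathcal A$ by balls centered in $\mathcal A$ with radii $r\le\delta$. Since $\Phi_T\mathcal A=\mathcal A$, the two cases give

$$h(\delta/2)\le\tfrac12h(\delta)+C\delta^{s-1}\qquad(\delta\le r_0).$$

As $s>1$, iterating gives $h(2^{-l}r_0)\to0$. Hence $\mathcal H^s(\mathcal A)=0$. ∎

### D.2 Part (ii)

Let $\Delta<2$. We construct a continuous function $U$ satisfying

$$U(\Phi_tx)-U(x)=-\int_0^t\|P(\Phi_\tau x)\|^2d\tau,\qquad|U(x)-U(y)|\le C\|x-y\|\max_{[x,y]}\|P\|.\tag{12}$$

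For $d=1$, a primitive of $P$ will do. For $d\ge2$, let $P^\epsilon$ be a mollification of $P$. It is smooth and $\Lambda$-Lipschitz, and by concavity it satisfies (10) with $s=2$ everywhere. So the flow $\Psi_t$ of $X=-P^\epsilon$ shrinks area elements by at least the factor $e^{-\nu_2t}$.

Let $\omega$ be the one-form $\langle P^\epsilon,dx\rangle$, and put $\Theta_T=\int_0^T\Psi_t^*d\omega\,dt$. On unit area elements, $|\Psi_t^*d\omega|\le2\Lambda e^{-\nu_2t}$. Hence $\Theta_T$ converges uniformly to a two-form $\Theta$ bounded by $2\Lambda/\nu_2$. Each $\Theta_T$ is closed, so Cartan's formula gives

$$d(\omega+\iota_X\Theta_T)=d\omega+\mathcal L_X\Theta_T=\Psi_T^*d\omega,$$

which tends to zero uniformly. By Stokes' theorem, the continuous form $\omega+\iota_X\Theta$ has zero integral around every triangle. It therefore equals $dU^\epsilon$ for a $C^1$ function with $U^\epsilon(0)=0$.

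Since $\Theta(X,X)=0$, we have $dU^\epsilon(X)=-\|P^\epsilon\|^2$. Also $\|\nabla U^\epsilon\|\le(1+2\Lambda/\nu_2)\|P^\epsilon\|$. As $\epsilon\to0$, the fields and flows converge locally uniformly, and by Arzelà–Ascoli so does a subsequence of $U^\epsilon$. Its limit satisfies (12).

Thus $U$ decreases strictly along every orbit outside $Z$. For $x,y\in Z$, (12) gives $|U(x)-U(y)|\le C\Lambda\|x-y\|^2$. Since $Z\subseteq\mathcal A$, §D.1 gives $\mathcal H^2(Z)=0$, so $U(Z)$ has Lebesgue measure zero. Lemma 3(b) completes the proof. ∎

## E Sharpness for $\mathcal F_\kappa$

Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$.

**Lemma 5.** *Let $\kappa>m+1$, and let $W$ be a smooth vector field on $\mathbb R^m$ with $\langle W(x),x\rangle>0$ outside $\mathbb B$. There are $\varepsilon>0$ and $2m^2$ functions in $\mathcal F_\kappa$ such that:*

1. *$P=\varepsilon W$ on $\mathbb B$, and $\langle P(x),x\rangle>0$ outside $\mathbb B$.*
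2. *$\max_i\langle P_i(x),\theta\rangle\ge1$ for all $x\in\mathbb B$ and all unit vectors $\theta$.*
3. *If $m=1$, the two minimizers lie on opposite sides of $\mathbb B$.*

### E.1 Proof of Lemma 5

**The components.** Index them by the $2m^2$ unit vectors

$$\mathcal U=\{\pm e_j\}\cup\{(\pm e_j\pm e_l)/\sqrt2:\ j<l\}.$$

Write $\operatorname{avg}$ for the average over $u\in\mathcal U$, and put $J_u=I-2uu^\top$. By symmetry, $\operatorname{avg}u=0$ and $\operatorname{avg}uu^\top=I/m$.

Choose a smooth odd function $\zeta$ with $\zeta(t)=t$ on $[-1,1]$, $0\le\zeta'\le1$, and $\zeta'=0$ outside $[-2,2]$. Set $\varphi(t)=m\int_{-2}^t(\zeta(t')+\zeta(2))\,dt'$. Then $\varphi=0$ on $(-\infty,-2]$, $0\le\varphi'\le A:=4m$, and $0\le\varphi''\le m$.

Let $\rho=17m$, and let $D$ be the open ball of radius $\rho+1$. For $R>\rho+2$, define

$$f_u(x)=\tfrac12\|x+Ru\|^2+h_u(x),\qquad h_u(x)=\varphi(\langle u,x\rangle)+p_u(x).$$

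The corrections $p_u$ will be compactly supported in $D$, with value, gradient and Hessian bounded by some $\delta<1$. We fix $\delta$ so that $(1+m+\delta)/(1-\delta)\le\kappa$. Then $f_u\in\mathcal F_\kappa$. Its minimizer is $-Ru$ and its minimum is $0$, which gives property 3.

**A global estimate.** Put $g=\nabla f_u$ and $h=h_u$. Since $f_u=\frac12\|g\|^2-\langle g,\nabla h\rangle+\frac12\|\nabla h\|^2+h$,

$$P_u=\frac{x+Ru}2+\frac12\Big(I-\frac{2gg^\top}{\|g\|^2}\Big)\nabla h+\Big(h+\frac12\|\nabla h\|^2\Big)\frac g{\|g\|^2}.\tag{13}$$

Let $t=\langle u,x\rangle$. For $t\le-\rho-1$, the last two terms vanish. For $t>-\rho-1$,

$$\|g\|\ge\langle g,u\rangle\ge R+t-1,\qquad|h|+\tfrac12\|\nabla h\|^2\le A(t+\rho+1)+1+\tfrac12(A+1)^2.$$

So, for large $R$, the last term of (13) has norm at most $A$. The middle term has norm at most $(A+1)/2\le A$. Hence, everywhere,

$$\|P_u(x)-\tfrac12(x+Ru)\|\le8m.$$

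Averaging gives $\langle P(x),x\rangle>0$ for $\|x\|\ge\rho$. Choosing $u\in\{\pm e_j\}$ with $\langle u,\theta\rangle\ge m^{-1/2}$ gives property 2 for large $R$.

**Expansion on $D$.** Put $\tau=1/R$, so that $g=Rv$ with $v=u+\tau(x+\nabla h)$. Then (13) reads

$$P_u=\tfrac12(x+Ru)+\tfrac12J_u\nabla h+\tau N_u,$$

where $N_u$ is a polynomial in $(\tau,x,h,\nabla h)$ divided by $\|v\|^2$. Use $J_uu=-u$ and $x=m\operatorname{avg}\langle u,x\rangle u$, and average. This gives

$$P=G+\mathcal Dp+\tau N(p),\qquad\mathcal Dp=\tfrac12\operatorname{avg}J_u\nabla p_u,\qquad N=\operatorname{avg}N_u,\tag{14}$$

$$G(x)=\frac m2\operatorname{avg}\big(\langle u,x\rangle-\zeta(\langle u,x\rangle)\big)u.$$

Note that $G=0$ on $\mathbb B$ and $\langle G(x),x\rangle\ge0$ everywhere. Property 1 will therefore follow once we solve $\mathcal Dp+\tau N(p)=\varepsilon W$ on $\rho\mathbb B$.

**A right inverse of $\mathcal D$.** We first show that $M(\xi)=\operatorname{avg}J_u\xi\xi^\top J_u$ is positive definite for $\xi\ne0$. Suppose $w$ is orthogonal to every $J_u\xi$. Then the quadratic form $\langle w,\xi\rangle\|u\|^2-2\langle w,u\rangle\langle\xi,u\rangle$ vanishes on $\mathcal U$, and hence identically. This means $\langle w,\xi\rangle I=w\xi^\top+\xi w^\top$. Applying both sides to $\xi$ gives $w=0$.

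Fix an integer $r>m/2+1$. The Sobolev space $H^r(D)$ is a Banach algebra, and $H^{r+1}(D)$ embeds in $C^2(\overline D)$. Choose $\chi\in C_c^\infty(D)$ equal to $1$ near $\rho\mathbb B$. For $w\in H^r(D;\mathbb R^m)$, expand $\chi w=\sum_\xi\hat w_\xi e^{\mathrm i\langle\xi,x\rangle}$ on a cube containing $D$, and define

$$(\mathcal Tw)_u=\chi\cdot\Big(2\langle J_u\hat w_0,x\rangle-2\mathrm i\sum_{\xi\ne0}\xi^\top J_uM(\xi)^{-1}\hat w_\xi\,e^{\mathrm i\langle\xi,x\rangle}\Big).$$

These functions are real and supported in $\operatorname{supp}\chi$. The multiplier is homogeneous of degree $-1$, so $\mathcal T$ is bounded from $H^r$ to $H^{r+1}$. Termwise differentiation gives $\mathcal D\mathcal Tw=w$ on $\rho\mathbb B$.

**The fixed point.** For $p$ in the unit ball of $H^{r+1}(D)^{\mathcal U}$, we have $\|v\|^2=1+O(\tau)$ in the algebra $H^r(D)$. So $N$ is bounded and Lipschitz from this ball to $H^r$, uniformly for small $\tau$.

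For small $\varepsilon$ and $\tau$, the map $p\mapsto\mathcal T(\varepsilon W-\tau N(p))$ is therefore a contraction of the ball. Its fixed point is supported in $\operatorname{supp}\chi$ and has norm $O(\varepsilon+\tau)$, so it meets the bound $\delta$. By (14), $P=G+\varepsilon W$ on $\rho\mathbb B$. ∎

### E.2 Proof of Theorem 2 for $\mathcal F_\kappa$, and of Theorem 3

**(a)** Apply Lemma 5 with $m=1$ and a field $W$ having $N$ zeros in $(-1,1)$ at which $W'>0$. Each of these zeros is an attractor.

Each is also attainable. Sample one component until the iterate lies to the left of $\mathbb B$ at a late time, and then sample the other. By Lemma 2 the iterates cross $\mathbb B$, and their increments are as small as we like. Lemma 3(c) now applies.

**(b)** Take $m=2$ and

$$W(x)=(\|x\|^2-\tfrac14)\,x+(-x_2,x_1).\tag{15}$$

The function $(\|x\|^2-\frac14)^2$ decreases strictly along all orbits except the origin and the circle of radius $1/2$. By Lemma 3(a) and (b), $\Omega$ is either $\{0\}$ or the whole circle. Lemma 4, with property 2, excludes $\{0\}$. So $\Omega$ is almost surely the circle.

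**(c)** Take $W(x)=b(\|x\|^2)\,x$, where $b$ is smooth, zero on $[0,\frac14]$ and positive beyond. Then $\mathcal A=\frac12\mathbb B$, which has dimension $m$.

Now let $\alpha\le1/2$. Fix $z$ with $\|z\|<1/2$ and $\delta>0$, and put $\psi(x)=e^{-\lambda\|x-z\|^2}$. On $\mathbb B$ we have $\langle P(x),x-z\rangle\ge0$. By property 2, we also have $\frac1n\sum_i\langle P_i(x),x-z\rangle^2\ge\|x-z\|^2/n$ there. For $x^k\in\mathbb B\setminus B(z,\delta)$, Taylor's formula gives

$$\mathbb E_k\psi(x^{k+1})-\psi(x^k)\ge a_k^2\,\psi(x^k)\Big(\frac{2\lambda^2\delta^2}n-\lambda C^2\Big)-O(a_k^3),$$

where $C$ bounds every $\|P_i\|$ on $\mathbb B$. For a large fixed $\lambda$ and all large $k$, the right side is at least $ca_k^2$ with $c>0$.

Since $\psi$ is bounded and $\sum a_k^2=\infty$, optional stopping shows that the iterates almost surely leave $\mathbb B\setminus B(z,\delta)$ after any given time. They eventually remain in $\mathbb B$, because $\Omega\subseteq\frac12\mathbb B$. Hence they visit $B(z,\delta)$ infinitely often. Taking countably many pairs $(z,\delta)$ gives $\Omega=\frac12\mathbb B$ almost surely. ∎

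## F Sharpness for $\mathcal Q_\kappa$

Throughout this section, $\kappa>(\sqrt m+\sqrt2)^2$. Let $\pi:\mathbb R^{m+1}\to\mathbb R^m$ drop the last coordinate. For a positive definite matrix $H$ of size $m+1$ with condition number at most $\kappa$, and for $a\ne0$, define

$$v_{H,a}(x)=\pi\,q_H\big((x,0)+a\big),\qquad x\in\mathbb R^m.$$

### F.1 Two lemmas

**Lemma 6.** *For every $K$, each polynomial vector field of degree at most $K$ on $\mathbb R^m$ is a finite nonnegative combination of the order-$K$ Taylor polynomials at $0$ of the fields $v_{H,a}$.*

*Proof.* We first find a member of the family with negative divergence. Put $y=(\kappa+m-2)/2\in[0,\kappa-1]$. Choose a unit vector $b$ in the span of $e_1$ and $e_{m+1}$ with $(\kappa-1)b_1^2=y$. Let $H=I+(\kappa-1)bb^\top$ and $a=H^{-1}e_1$. At $a$ we have $u=e_1$, $u^\top Hu=1+y$ and $\eta=(\kappa-y)/(2\kappa)$. The identity in (9) gives

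$$\operatorname{tr}Dv_{H,a}(0)=1-\eta(1+y)+(m-1)\eta=1-\frac{(\kappa-m+2)^2}{8\kappa}<0.\tag{16}$$

The last inequality is where the threshold is used.

Suppose the lemma fails. Then a nonzero linear functional is nonnegative on all these Taylor polynomials. Write it as $v\mapsto\sum_{j\le K}(\Gamma_j(\partial)\cdot v)(0)$, where $\Gamma_j$ is a homogeneous polynomial vector field of degree $j$. Let $j$ be the smallest index with $\Gamma_j\ne0$. Since $v_{H,ta}(x)=t\,v_{H,a}(x/t)$, letting $t\to\infty$ gives

$$\psi(H,a):=(\Gamma_j(\partial)\cdot v_{H,a})(0)\ge0\qquad\text{for all }H,a.$$

The case $j=0$ is impossible, because $v_{I,a}(0)=\pi a/2$ takes all values.

We claim that $\psi(I,a)=0$. For $j\ge2$ this holds because $v_{I,a}$ is affine. For $j=1$, write $\psi=\operatorname{tr}(E\,Dv_{H,a}(0))$. The family of these Jacobians is closed under conjugation by the orthogonal group of $\mathbb R^m$. Averaging over that group gives $\operatorname{tr}E\cdot\operatorname{tr}Dv_{H,a}(0)\ge0$. The second factor is positive for $H=I$ and negative in (16). So $\operatorname{tr}E=0$, and $\psi(I,a)=\frac12\operatorname{tr}E=0$.

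Thus $I$ is an interior minimizer of $\psi(\cdot,a)$, and the derivative of $\psi$ in $H$ vanishes there. For symmetric $V$,

$$\frac d{d\theta}\,q_{I+\theta V}(z)\Big|_{\theta=0}=\frac12\Big(Vz-\frac{z^\top Vz}{\|z\|^2}\,z\Big).$$

Take $z=(x,1)$, first with $V=e_{m+1}e_{m+1}^\top$ and then with $V=e_le_{m+1}^\top+e_{m+1}e_l^\top$ for $l\le m$. Writing $g(x)=\frac12\log(1+\|x\|^2)$, we obtain on all of $\mathbb R^m$

$$\Gamma_j(\partial)\cdot\nabla g=0,\qquad\Gamma_j(\partial)\cdot(x_l\nabla g)=0.$$

The Fourier transform $\hat g$ is an orthogonally invariant tempered distribution. It is not supported at the origin, since $g$ is not a polynomial. So its support contains a sphere, and any homogeneous polynomial that annihilates $\hat g$ is zero.

The first identity says $(\Gamma_j(\xi)\cdot\xi)\,\hat g=0$, so $\Gamma_j(\xi)\cdot\xi\equiv0$. The second then says

$$0=\Gamma_j\cdot\partial_l(\xi\hat g)=(\Gamma_j)_l\,\hat g.$$

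Hence $\Gamma_j=0$, a contradiction. ∎

**Lemma 7.** *Let $W$ be a smooth vector field on $\mathbb R^m$, let $\delta>0$, and let $Y\subset\mathbb B$ be finite and nonempty. There are $\varepsilon>0$ and finitely many quadratics in $\mathcal Q_\kappa$ on $\mathbb R^{m+1}$ with the following properties. Each $(y,0)$, $y\in Y$, minimizes one of them. The field $P$ is smooth near $\mathbb B\times\{0\}$, and for $x\in\mathbb B$,*

$$P(x,0)=\varepsilon(\widetilde W(x),0),\qquad\|\widetilde W-W\|_{C^1(\mathbb B)}\le\delta,\qquad\partial_{m+1}\langle P,e_{m+1}\rangle(x,0)>0.$$

*Proof.* Decreasing $\kappa$ if necessary, assume $m<\Delta<m+1$. Choose a polynomial field $Q$ within $\delta/2$ of $W$ in $C^1(\mathbb B)$, and let $K\ge2$ bound its degree.

Apply Lemma 6 to a basis of the polynomial fields and to the negatives of its elements. This gives finitely many pairs $(H_l,a_l)$ with the following property. For each $r\in(0,1]$ there are weights $w_l\ge0$, bounded uniformly in $r$, such that

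$$\sum_lw_l\,v_{H_l,a_l}(z)+\sum_{y\in Y}\frac{z-ry}2$$

has order-$K$ Taylor polynomial $r^KQ(z/r)$ at $z=0$. Substituting $z=rx$ and dividing by $r$ gives, in $C^1(\mathbb B)$ as $r\to0$,

$$\sum_lw_l\,v_{H_l,a_l/r}(x)+\sum_{y\in Y}\frac{x-y}2=r^{K-1}\big(Q(x)+O(r)\big).\tag{17}$$

Take the quadratic with Hessian $H_l$ and minimizer $-a_l/r$, together with its mirror image in the hyperplane $x_{m+1}=0$, each with weight $w_l/2$. Add the quadratic with Hessian $I$ and minimizer $(y,0)$, with weight $1$, for each $y\in Y$.

By mirror symmetry, the weighted mean field is tangent to the hyperplane. By (17) it has the required form, with

$$\varepsilon=\frac{r^{K-1}}{|Y|+\sum_lw_l}\le r.$$

It is smooth near $\mathbb B\times\{0\}$ for small $r$, because the anisotropic components have distant minimizers.

By (10) with $s=m+1$, and by continuity, $\operatorname{tr}DP\ge\nu_{m+1}>0$ on $\mathbb B\times\{0\}$. Therefore

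$$\partial_{m+1}\langle P,e_{m+1}\rangle=\operatorname{tr}DP-\varepsilon\operatorname{div}\widetilde W>0$$

for small $r$. Fix such an $r$. Perturb the $w_l$ to rational values and repeat components to obtain a uniform finite sum. ∎

### F.2 Proof of Theorem 2 for $\mathcal Q_\kappa$

**(a), (b)** For (a), take $m=1$ and the field $W$ of §E.2(a), and let $Y$ be its $N$ attracting zeros. For (b), take $m=2$, the field (15), and $Y=\{(\frac12,0)\}$.

These equilibria and this periodic orbit of $-W$ are hyperbolic and attracting. For small $\delta$ they persist for $-\widetilde W$, and their basins still contain the corresponding points of $Y$.

By Lemma 7, the hyperplane is invariant and transversally contracting along them. So they are attractors of $\Phi$ in $\mathbb R^{m+1}$. Each basin contains a component minimizer, which is attainable by Lemma 2. Lemma 3(c) gives the positive probabilities. In (b), the invariant set $\Omega$ is then the whole periodic orbit.

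**(c)** Take $W(x)=(\|x\|^2-\frac14)x$ and $Y=\{0\}$. For small $\delta$, the set $\mathbb B\times\{0\}$ is forward invariant, and $-\widetilde W$ has a source near the origin. The unstable set of this source within the hyperplane is open in $\mathbb R^m$ and consists of bounded complete orbits. It lies in $\mathcal A$, so $\dim_H\mathcal A\ge m$. ∎
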